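\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fix}{\mathrm{Fix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Escape Exponent and the Critical Moment of a Morse Saddle under Arbitrary Descent Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the chain $X_{t+1}=f(X_t)+\gamma e(X_t,\varepsilon_{t+1})$ near a fixed point $x^*$ which is a nondegenerate saddle of a Lyapunov function $V$. The map $f$ need not be hyperbolic. The noise is centered, with uniformly integrable squares, and its covariance tends to $\Sigma\succ0$ at $x^*$. Let $T$ be the trace of $\nabla^2V(x^*)\Sigma$, let $\lambda_+$ and $-\lambda_-$ be its eigenvalues nearest to zero on either side, and put
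\[
\Theta=\max(T,0)\,(\lambda_+^{-1}+\lambda_-^{-1}).
\]
If $f$ is $C^2$ and $q>2+\frac23\Theta$, the mean exit time from a small ball around $x^*$ is $O(\gamma^{-q})$. Under a global strict descent condition, noise moments of any order above $2+\frac23\Theta$ then exclude $x^*$ from all small-noise limits of invariant measures. If $f$ is only Borel and the noise has a density bounded below near zero, both statements hold with $2+\Theta$.

Neither exponent can be lowered, for any Hessian and covariance with $T>0$. For each smaller moment we construct a strictly descending diffeomorphism, of class $C^2$ or $C^1$ respectively, and a state-dependent noise for which the invariant measures converge to $\delta_{x^*}$. With a suitable additive noise, some limit still has an atom at $x^*$.
\end{abstract}

\section{Introduction}

For many iterative methods, such as Lloyd's algorithm, alternating minimization and best-response updates in potential games, the main available information is that a function $V$ decreases at each step. When such a map $f$ is perturbed by noise of amplitude $\gamma$, the long-run behavior is described by invariant measures $\nu^\gamma$. One expects their limits as $\gamma\to0$ to give no mass to the saddle points of $V$.

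Attali \cite[Theorem 6.2]{attali} obtains this conclusion from a second-order expansion which involves only two moments of the noise. His theorem asks that $f$ be $C^2$ and that, with $H=\nabla^2V(x^*)$,
\begin{equation}\label{eq:gap}
H-Df(x^*)^\top H\,Df(x^*)\succ0 .
\end{equation}
Descent alone gives the non-strict inequality. The strict one forces $f$ to be hyperbolic at $x^*$, and it has no meaning at a discontinuity of $f$. The example given in \cite{attali} to show that \eqref{eq:gap} matters has $H=0$. This leaves open what the curvature of $V$ and the variance of the noise imply by themselves at a nondegenerate saddle.

We show that they imply exclusion, but that two moments are in general too few. The critical order is finite, is an explicit function of the spectrum of $H\Sigma$, and depends on the regularity of $f$.

Here is the heuristic, for $\Sigma=I$, $V(x^*)=0$ and $T=\tr H>0$. The noise gives $V(X_t)$ an upward drift $\gamma^2T/2$ and a variance $\gamma^2|\nabla V|^2$. A descent map is free to slide the state along a level set to the place where this variance is smallest. There $|\nabla V|^2\approx2\lambda_\pm|V|$, according to the sign of $V$. The level then behaves like a squared Bessel process on each side of zero, and passing downward is slowed by a factor $r^{-T/\lambda_+}r^{-T/\lambda_-}$. Here $r$ is the distance to $x^*$ below which the sliding cannot compete with the noise. It is $\gamma$ for a rough map and $\gamma^{2/3}$ for a $C^2$ map.

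\subsection*{Contributions}

Set $p_s=2+2\Theta/(s+1)$. The index $s\in(1,2]$ refers to maps that are affine at $x^*$ up to $O(|x-x^*|^s)$. The index $s=1$ refers to Borel maps, with a noise density bounded below near zero. The noise is always centered, with uniformly integrable squares and a covariance that is continuous and positive definite at $x^*$.

\begin{itemize}
\item \textbf{Escape under every descent map.} For $q>p_s$, the mean exit time from a small ball around the saddle is at most $\gamma^{-q}$ for small $\gamma$ (Theorem~\ref{thm:exit}).

\item \textbf{Exclusion without hyperbolicity.} Under a global strict descent condition, a moment of order $p>p_s$ excludes the saddle, at a polynomial rate (Theorem~\ref{thm:excl}). For $s=1$, the map may be discontinuous at the saddle itself.

\item \textbf{Matching lower bounds.} For all $(H,\Sigma)$ with $T>0$ and all $s\in[1,2]$, both results fail below $p_s$ (Theorem~\ref{thm:sharp}). For $s=2$, the examples satisfy every hypothesis of \cite[Theorem 6.2]{attali} except strictness in \eqref{eq:gap}.
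\end{itemize}

\subsection*{Related work}

The exclusion of equilibria by a second-order expansion of the invariance relation goes back to Fort and Pag\`es \cite{fp}. Applied to a function of $V$, it needs $T<0$. Attali \cite{attali} handles saddles by composing with iterates of $f$, and this is where \eqref{eq:gap} is used. Li and Wu \cite{liwu} approximate the invariant laws of constant-step stochastic approximation under second moments, for hyperbolic roots. For light tails one can use large deviations \cite{kifer}; for diffusions see \cite{hjly}. Exit times from non-hyperbolic points of one-dimensional diffusions are computed in \cite{gm}. Almost sure avoidance of unstable points is a different question, treated in \cite{pemantle,bd} and, with less smoothness, in \cite{qmmz,lihu}. We know of no earlier occurrence of the exponents $p_s$.

Several ideas below are borrowed. Power-type test functions for Bessel-like chains are Lamperti's method \cite{lamperti,mpw}. Trace conditions and anomalous exponents for walks steered by an adversary appear in \cite{pps,gpz}. The drift created by noise along an attracting manifold of equilibria is studied in \cite{katz}, and metastability through single large jumps in \cite{ip}. Lemma~\ref{lem:Q} is a variant of the Pontryagin--Krein invariant subspace theorem for indefinite forms.

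\subsection*{Organization of the paper}

Section~\ref{sec:frame} lists the assumptions. Section~\ref{sec:exit} bounds the exit time, and Section~\ref{sec:excl} turns this bound into exclusion. Section~\ref{sec:sharp} contains the lower bounds and examples.

\section{Framework and critical exponent}\label{sec:frame}

\subsection{Notation}

Let $f$ and $e$ be Borel maps and let $(\varepsilon_t)$ be i.i.d. We study the chain on $\R^d$ given by
\[
X_{t+1}=f(X_t)+\gamma\,e(X_t,\varepsilon_{t+1}).
\]
We write $\xi_x=e(x,\varepsilon_1)$ and $\tau_B=\inf\{t\ge0:X_t\notin B\}$. The symbol $\nu^\gamma$ denotes any invariant probability measure. Positive constants $c,C$ may change from line to line and never depend on $\gamma$ or on the state. The notation $o(\cdot)$ refers to $\gamma\to0$, uniformly in the state.

\subsection{Local assumptions}

\noindent\textbf{(H-Sad)} (\emph{Morse saddle}). We have $V\in C^2(\R^d)$, $V\circ f\le V$, $f(x^*)=x^*$ and $\nabla V(x^*)=0$. The matrix $H=\nabla^2V(x^*)$ is invertible and has eigenvalues of both signs.

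\medskip
\noindent\textbf{(H-Cov)} (\emph{Persistent variance}). For $x$ near $x^*$, the variables $\xi_x$ are centered and the family $|\xi_x|^2$ is uniformly integrable. The map $x\mapsto\Cov\xi_x$ is continuous at $x^*$, with value $\Sigma\succ0$.

\medskip
\noindent\textbf{(R$_s$)}, for $1<s\le2$. For some matrix $A$, we have $f(x)=x^*+A(x-x^*)+O(|x-x^*|^s)$ as $x\to x^*$.

\medskip
\noindent\textbf{(R$_1$)} Nothing more is asked of $f$. For some $c>0$ and all $x$ near $x^*$, the law of $\xi_x$ dominates $c$ times Lebesgue measure on $B(0,c)$.

\medskip
Every $C^2$ map fixing $x^*$ satisfies (R$_2$). The matrix $H\Sigma$ is similar to $\Sigma^{1/2}H\Sigma^{1/2}$, so its eigenvalues are real, nonzero and of both signs.

\begin{definition}
Let $\lambda_+$ be the smallest positive eigenvalue of $H\Sigma$, and let $-\lambda_-$ be its largest negative eigenvalue. Set
\[
T=\tr(H\Sigma),\qquad
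\Theta=\max(T,0)\Bigl(\frac1{\lambda_+}+\frac1{\lambda_-}\Bigr),\qquad
p_s=2+\frac{2\Theta}{s+1}.
\]
\end{definition}

These numbers are invariant under affine changes of coordinates. In all proofs we therefore take $x^*=0$, $V(0)=0$, $\Sigma=I$ and $H=\mathrm{diag}(h_1,\dots,h_d)$, with $h_1=\lambda_+$ and $h_2=-\lambda_-$. Writing $v(x)=\frac12x^\top Hx$, we have
\begin{equation}\label{eq:grad}
|Hx|^2\ge2\lambda_+v(x),\qquad |Hx|^2\ge-2\lambda_-v(x),
\end{equation}
with equality on the first and on the second coordinate axis respectively.

\section{Exit time from a saddle}\label{sec:exit}

\subsection{Two lemmas}

The first lemma gives a quadratic form that can be subtracted from $v$ without destroying descent or creating critical points.

\begin{lemma}\label{lem:Q}
Assume that $A^\top HA\preceq H$. Then:
\begin{itemize}
\item[(i)] $H-A^\top HA+A^\top A\succ0$;
\item[(ii)] there is a nonzero $Q\succeq0$ such that $A^\top QA\succeq Q$ and $H-tQ$ is invertible for all $t\ge0$.
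\end{itemize}
\end{lemma}

\begin{proof}
The matrix in (i) is the sum of $H-A^\top HA\succeq0$ and $A^\top A\succeq0$. A vector in both kernels satisfies $Hx=0$, so it vanishes.

For (ii), we look for $Q$ with
\begin{equation}\label{eq:Q}
Q\succeq0,\qquad \tr Q=1,\qquad A^\top QA\succeq Q,\qquad QH^{-1}Q\preceq0 .
\end{equation}
Suppose first that $A^\top HA\prec H$. Then $A$ has no eigenvalue of modulus one. Iterating forward shows that $v$ is positive definite on the stable subspace $E$ of $A$. Iterating backward shows that it is negative definite on the unstable subspace. Hence $\dim E$ is the number of positive eigenvalues of $H$. In particular $E\ne\R^d$, and $v\le0$ on the $H$-orthogonal complement of $E$.

Choose a unit vector $\ell\in\mathbb C^d$ with $A^\top\ell=\mu\ell$ and $|\mu|>1$. Define $Q$ by $x^\top Qx=|\ell^\top x|^2$ on $\R^d$. The first three conditions in \eqref{eq:Q} hold. Since $Q$ vanishes on $E$, the vector $H^{-1}Qx$ is $H$-orthogonal to $E$ for every $x$, which gives the fourth.

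In general, the matrices $A\exp(-tH)$, $t>0$, satisfy the strict inequality, because $H\exp(-2tH)\prec H$. Letting $t\to0$ gives \eqref{eq:Q} by compactness.

Finally, if $Hx=tQx$ with $t\ge0$, then $t\,x^\top Qx=x^\top Hx=t^2x^\top QH^{-1}Qx\le0$. Thus $tQx=0$ and $x=0$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\kappa\ge0$ be bounded and measurable on $[-1,1]$. Set
\[
w(u)=\exp\Bigl(-\int_{-1}^u\kappa\Bigr),\qquad
\varphi(u)=\int_{[u,\infty)\cap[-1,1]}w .
\]
Let $|u|\le\frac14$ and $0\le a\le\frac14$, and assume that $\kappa\ge\kappa_0\ge0$ on $[u-a,u+a]$. Then, for all $D\in\R$,
\[
\frac{\varphi(u+D)-\varphi(u)}{w(u)}\ge-D-|D|\one_{\{D<-1/2\}}
+\frac{\kappa_0}2(|D|\wedge a)^2\bigl(\one_{\{D\le0\}}+e^{-\kappa_0a}\one_{\{D>0\}}\bigr).
\]
\end{lemma}

\begin{proof}
The function $w$ is nonincreasing. For $0\le t\le a$ we have
\[
w(u-t)\ge(1+\kappa_0t)\,w(u),\qquad w(u+t)\le(1-\kappa_0te^{-\kappa_0a})\,w(u).
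\]
Integration gives the claim for $D\ge-\frac12$. For $D<-\frac12$, use $\varphi(u+D)\ge\varphi(u-\frac12)$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Escape under every descent map]\label{thm:exit}
Assume \textup{(H-Sad)}, \textup{(H-Cov)} and \textup{(R$_s$)} for some $s\in[1,2]$. For every $q>p_s$ there is an open ball $B$ centered at $x^*$ such that, for all small $\gamma$,
\[
\sup_{x\in B}\E_x\tau_B\le\gamma^{-q}.
\]
\end{theorem}

\begin{proof}
Choose $\theta_\pm>\max(T,0)/\lambda_\pm$ and $\beta$ with $2+\beta(\theta_++\theta_-)<q$, where $\beta=1$ if $s=1$, and $\frac2{s+1}<\beta<1$ if $s>1$. Put $r=\gamma^\beta$. If $s>1$, then $\gamma=o(r)$ and $r^{s+1}=o(\gamma^2)$.

Let $\eta>0$ be small. The constants in $O(\eta)$ will not depend on $\eta$. Take $B$ so small that $\|\Cov\xi_x-I\|\le\eta$ on $B$ and $|V|\le\frac18$ on the doubled ball $2B$. By shrinking $B$ and cutting off $V-v$ outside $2B$, we may also assume that $\|\nabla^2V-H\|\le\eta$ on $\R^d$.

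Until the last step, we fix $x\in B$ such that $y=f(x)\in2B$. Thus $V(y)\le V(x)$. Write $\xi=\xi_x$, $X_1=y+\gamma\xi$ and $\Delta=V(X_1)-V(y)$. Then
\begin{equation}\label{eq:Delta}
\Delta=\gamma\nabla V(y)\cdot\xi+\gamma^2v(\xi)+O(\eta\gamma^2|\xi|^2),\qquad
\E\Delta=\tfrac12\gamma^2(T+O(\eta)).
\end{equation}
There are $M$ and $c$ such that, for all unit vectors $n$,
\begin{equation}\label{eq:noise}
\E\bigl[|\xi|^2\one_{\{|\xi|>M\}}\bigr]\le\eta,\qquad
\PP(n\cdot\xi\le-c,\ |\xi|\le M)\ge c .
\end{equation}
The first bound is uniform integrability. It bounds $\E|n\cdot\xi|$ from below, and hence also the mean of the negative part of the centered variable $n\cdot\xi$. The second bound follows from the Paley--Zygmund inequality, after enlarging $M$.

\medskip
\textsc{Step 1. A corrected Lyapunov function.}
If $s=1$, put $U=V$ and go to Step~2. If $s>1$, expanding $V\circ f\le V$ at $0$ gives $A^\top HA\preceq H$. Take $Q$ from Lemma~\ref{lem:Q}, scaled so that $\tr Q=|T|+2$.

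Let $\psi:\R_+\to[0,1]$ be smooth and nondecreasing, equal to the identity on $[0,\frac12]$ and constant on $[1,\infty)$. The function $\Psi(z)=\psi(z^\top Qz)$ has bounded first and second derivatives, and $\Psi(Az)\ge\Psi(z)$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-5,5)$, with $|\zeta'|\le\frac12$. Define
\[
U(z)=V(z)-r^2\,\zeta\bigl(V(z)/r^2\bigr)\,\Psi(z/r).
\]
This function has four properties.
\begin{itemize}
\item[(a)] $V-r^2\le U\le V$, and $U(z)=V(z)-z^\top Qz$ for $|z|\le2c_0r$, for some $c_0\in(0,1)$.
\item[(b)] $\nabla U(z)=a(z)\nabla V(z)+O(r)$ with $a(z)\in[\frac12,\frac32]$, and $|\nabla U(z)|\ge c|z|$.
\item[(c)] $|U(y+h)-U(y)-\nabla U(y)\cdot h|\le C(1+|y|^2/r^2)|h|^2$ for all $h\in\R^d$.
\item[(d)] The defect $\mathcal E=\max(U(y)-U(x),0)$ vanishes if $|V(y)|\ge5r^2$, and
\[
\mathcal E\le\min\bigl\{r^2,\ o(\gamma^2)(1+|y|^2/r^2)\bigr\}.
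\]
\end{itemize}
Property (a) is immediate. For (b), note that $\nabla U=(1-\zeta'\Psi)\nabla V-2\zeta\psi'Qz$, where the last term is $O(r)$. This gradient also equals $a(z)(H-tQ)z+O(\eta|z|)$, with $t$ in a fixed compact subset of $\R_+$. Lemma~\ref{lem:Q}(ii) gives the lower bound.

For (c) with $|h|\le|y|+r$, use $\|\nabla^2U(z)\|\le C(1+|z|^2/r^2)$. For larger $h$, use $|U-V|\le r^2$ and $|\nabla(U-V)(y)|\le C(|y|+r)$.

In (d), the bound $r^2$ follows from (a). Since $|\zeta'\Psi|\le\frac12$,
\[
U(y)-U(x)\le-\tfrac12\bigl(V(x)-V(y)\bigr)+r^2\zeta\bigl(V(y)/r^2\bigr)\bigl(\Psi(x/r)-\Psi(y/r)\bigr).
\]
The last term vanishes if $|V(y)|\ge5r^2$. As $\Psi(x/r)\le\Psi(Ax/r)$ and $s\le2$, it is always at most
\[
Cr|x|^s\le Cr^{s+1}+Cr^{s-1}|x|^2 .
\]
By Lemma~\ref{lem:Q}(i), $|x|^2\le C\bigl(|y|^2+V(x)-V(y)\bigr)$ if $B$ is small. Since $r^{s-1}\to0$ and $r^{s+1}=o(\gamma^2)$, (d) follows.

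\medskip
\textsc{Step 2. The test function.}
Define $w$ and $\varphi$ as in Lemma~\ref{lem:convex}, with
\[
\kappa(u)=\frac K{r^2}\one_{\{|u|\le2Lr^2\}}+\frac{\theta_+}{2u}\one_{\{u\ge r^2\}}+\frac{\theta_-}{2|u|}\one_{\{u\le-r^2\}} .
\]
We shall choose first $\eta$, then $L\ge10$, then $K$. We have $0\le\varphi\le2$ and $w\ge e^{-4KL}r^{\theta_++\theta_-}$ on $[-1,1]$. We claim that
\begin{equation}\label{eq:drift}
\E\varphi(U(X_1))-\varphi(U(x))\ge c\,\gamma^2r^{\theta_++\theta_-}.
\end{equation}
In each case below we pick $u\le U(x)$ and a random variable $D$ with $U(X_1)\le u+D$. As $\varphi$ is nonincreasing, it is enough to prove that
\[
J:=\frac{\E\varphi(u+D)-\varphi(u)}{w(u)}\ge c\gamma^2 .
\]
We will always have $|D-\Delta|\le2r^2$. Hence $D<-\frac12$ forces $\gamma|\xi|\ge c$ and $|D|\le C\gamma^2|\xi|^2$. The corresponding term in Lemma~\ref{lem:convex} therefore has mean $o(\gamma^2)$.

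\medskip
\textsc{Step 3. The case $|V(y)|\ge Lr^2$.}
Take $u=V(y)$ and $D=\Delta$, which is allowed by (a) and (d). Let $\pm$ be the sign of $u$, and put $G=(2\lambda_\pm|u|)^{1/2}$. By \eqref{eq:grad} and the invertibility of $H$, we have $|\nabla V(y)|\ge(1-O(\eta))G$. Let $n$ be the direction of $\nabla V(y)$. Apply Lemma~\ref{lem:convex} with
\[
a=\eta|u|,\qquad \kappa_0=\frac{\theta_\pm}{2(1+\eta)|u|}.
\]
Since $|u|\ge L\gamma^2$, for $L$ large \eqref{eq:Delta} gives
\[
\frac{|\Delta|\wedge a}{\gamma G}\ge(1-O(\eta))\,|n\cdot\xi|-\eta\qquad\text{on }\{|\xi|\le M\}.
\]
By \eqref{eq:noise}, $\E(|\Delta|\wedge a)^2\ge(1-O(\eta))\gamma^2G^2$. Therefore
\[
J\ge\tfrac12\gamma^2\bigl(\theta_\pm\lambda_\pm-T-O(\eta)\bigr)-o(\gamma^2)\ge c\gamma^2
\]
for $\eta$ small, whatever the value of $K$.

\medskip
\textsc{Step 4. The case $|V(y)|<Lr^2$ and $s=1$.}
Here $r=\gamma$. Take again $u=V(y)$ and $D=\Delta$. The ball in (R$_1$) contains a closed ball, avoiding the origin, on which $v(z)\le-\lambda_-|z|^2/4$. For each $z$ in it, one of $\pm z$ has nonpositive inner product with $\nabla V(y)$. By \eqref{eq:Delta}, $\PP(\Delta\le-c_1\gamma^2)\ge c_1$ for some $c_1\in(0,1)$. Lemma~\ref{lem:convex} with $a=c_1\gamma^2$ and $\kappa_0=K\gamma^{-2}$ gives $J\ge(Kc_1^3/2-C)\gamma^2$. This suffices for $K$ large.

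\medskip
\textsc{Step 5. The case $|V(y)|<Lr^2$ and $s>1$.}
Take $u=U(y)-\mathcal E$ and $D=U(X_1)-u$. Then $|u|\le(L+2)r^2$.

If $|y|\le c_0r$, then (a), (c), (d) and uniform integrability give
\[
\E D=\gamma^2\bigl(\tfrac12T-\tr Q+O(\eta)\bigr)+o(\gamma^2)\le-\gamma^2 .
\]
Lemma~\ref{lem:convex} with $a=\kappa_0=0$ concludes.

Suppose now that $|y|>c_0r$, and put $m=\min(\gamma|y|,r^2)$. Then $m/r\ge c_0\gamma$. Properties (c) and (d) give $\E D\le C\gamma^2|y|^2/r^2$, and $\E D\le\E\Delta+2r^2\le Cr^2$. Hence
\[
\E D\le Cm^2/r^2 .
\]
Next, we have $U(X_1)-U(y)\le-c\gamma|y|$ on the event in \eqref{eq:noise}, for a suitable $n$. If $|y|\ge C_1r$ with $C_1$ large, take the direction of $\nabla V(y)$, and use the mean value theorem with the first part of (b). Otherwise take the direction of $\nabla U(y)$, and use (c), the second part of (b), and $\gamma=o(|y|)$.

The geometric mean of the two bounds in (d) shows that $\mathcal E=o(\gamma|y|)$. So $\PP(D\le-c_1m)\ge c_1$ for some $c_1\in(0,1)$. Lemma~\ref{lem:convex} with $a=c_1m$ and $\kappa_0=Kr^{-2}$ gives
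\[
J\ge(Kc_1^3/2-C)\,m^2/r^2 .
\]
Neither $c_1$ nor $C$ depends on $K$. Taking $K$ large completes the proof of \eqref{eq:drift}.

\medskip
\textsc{Step 6. Conclusion.}
A time $t<\tau_B$ with $f(X_t)\notin2B$ is followed by an immediate exit with conditional probability at least $\frac12$. The mean number of such times is thus at most $2$. At each of them $\varphi\circ U$ decreases by at most $2$. Summing \eqref{eq:drift} over the other times gives, for all $N$,
\[
c\gamma^2r^{\theta_++\theta_-}\bigl(\E_x(\tau_B\wedge N)-2\bigr)-4\le2 .
\]
Let $N\to\infty$ and recall that $2+\beta(\theta_++\theta_-)<q$.
\end{proof}

\begin{remark}
For $s=1$, the proof uses nothing about $y$ except $V(y)\le V(x)$. The bound therefore also holds for descent rules that depend on $\gamma$, on time and on the past of the chain.
\end{remark}

\section{Exclusion of saddle points}\label{sec:excl}

To pass to invariant measures we need one global assumption.

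\medskip
\noindent\textbf{(H-Des)} (\emph{Strict descent}). The function $V$ is coercive, and each sublevel set contains finitely many fixed points of $f$. On every compact set disjoint from $\Fix(f)$, the function $V-V\circ f$ has a positive infimum. The map $f$ is continuous at each fixed point $x\ne x^*$ with $V(x)=V(x^*)$.

\medskip
For coercive $V$, this follows from the hypotheses of \cite[Theorem 6.2]{attali}. We say that a step \emph{crosses} the level $a$ if exactly one of $V(X_0)$, $V(X_1)$ exceeds $a$.

\begin{lemma}\label{lem:flux}
Assume \textup{(H-Sad)} and \textup{(H-Des)}, and that $x\mapsto\E|\xi_x|^p$ is locally bounded for some $p>0$. Let $X_0$ have law $\nu^\gamma$. Each level $a\notin V(\Fix(f))$ is crossed with probability $O(\gamma^p)$. Each compact set $\mathcal K$ disjoint from $\Fix(f)$ satisfies $\nu^\gamma(\mathcal K)=O(\gamma^p)$.
\end{lemma}

\begin{proof}
A thin band $\{a'\le V\le a\}$ is compact and contains no fixed point. So the supremum of $V\circ f$ on $\{V\le a\}$ is less than $a$. An upward crossing then requires $\gamma|\xi_{X_0}|\ge c$ with $X_0$ in a compact set, and has probability $O(\gamma^p)$. By stationarity, a downward crossing has the same probability.

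On $\mathcal K$ we have $V-V\circ f\ge2c$. For small $\gamma$, a step from $\mathcal K$ lowers $V$ by at least $c$ with probability at least $\frac12$. It then crosses one of finitely many levels chosen in advance outside $V(\Fix(f))$.
\end{proof}

\begin{theorem}[Exclusion above the critical moment]\label{thm:excl}
Assume \textup{(H-Sad)}, \textup{(H-Cov)}, \textup{(H-Des)} and \textup{(R$_s$)} for some $s\in[1,2]$. Assume that $x\mapsto\E|\xi_x|^p$ is locally bounded for some $p>p_s$. For each $q\in(p_s,p)$ there is an open ball $B$ centered at $x^*$ such that
\[
\nu^\gamma(B)=O(\gamma^{p-q}).
\]
In particular, $\nu^0(\{x^*\})=0$ for every weak limit point $\nu^0$ of $(\nu^\gamma)$ as $\gamma\to0$.
\end{theorem}

\begin{proof}
Choose $a>0$ such that $0$ is the only value of $V$ on $\Fix(f)$ in $[-a,a]$. Shrink the ball of Theorem~\ref{thm:exit} so that $|V|<a$ on $B$ and $\overline B$ contains no other fixed point.

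Consider the stationary chain, indexed by $\mathbb Z$. A step entering $B$ from $\{|V|>a\}$ crosses $a$ or $-a$. A step entering $B$ from a small neighborhood of another fixed point of level $0$ requires $\gamma|\xi|\ge c$, by continuity of $f$ there. All other entrances start from a compact set without fixed points. By Lemma~\ref{lem:flux},
\[
\PP(X_0\notin B,\ X_1\in B)=O(\gamma^p).
\]
By Theorem~\ref{thm:exit}, the probability of staying in $B$ for $N$ consecutive steps tends to $0$ as $N\to\infty$. Decomposing according to the last entrance gives
\[
\nu^\gamma(B)=\sum_{j\ge0}\PP(X_{-j-1}\notin B,\ X_{-j},\dots,X_0\in B)
\le\PP(X_0\notin B,\ X_1\in B)\,\sup_{x\in B}\E_x\tau_B .\qedhere
\]
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}

In this section $H$ and $\Sigma$ are given, with $T>0$. They are normalized as in Section~\ref{sec:frame}.

\subsection{Construction of the dynamics}

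\paragraph{The Lyapunov function.}
Let $V(x)=\sum_iV_i(x_i)$. If $h_i>0$, take $V_i(t)=h_it^2/2$. If $h_i<0$, take a smooth even double well equal to $h_it^2/2$ on $[-1,1]$, whose other critical points are nondegenerate minima at $\pm2$, and with $V_i''=1$ outside a compact set. Then $V$ is a coercive Morse function equal to $v$ on the unit ball. Its nonzero critical points are finite in number and satisfy $|x|\ge2$ and $V<0$.

\paragraph{A field tangent to the level sets.}
For $0\le\delta\le\frac14$ and $k>1$, put $z_i=|h_i|^{1/2}x_i$ and
\[
g(x)=\bigl(|z|+\delta(z_1+z_2)\bigr)^2,\qquad
b(x)=-|x|^{k-3}\Bigl(|\nabla v|^2\,\nabla g-(\nabla v\cdot\nabla g)\,\nabla v\Bigr),
\]
with $b(0)=0$. Both are smooth away from $0$ and positively homogeneous, of degrees $2$ and $k$. Uniformly in $\delta$, the function $g$ is comparable to $|x|^2$ and $\nabla g$ is Lipschitz. We have
\[
b\cdot\nabla v=0,\qquad b\cdot\nabla g\le0,
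\]
and the inequality is strict unless $\nabla g$ is a multiple of $\nabla v$.

The term in $\delta$ confines these exceptional points to the neighborhood of the first two axes. To see this, split $z=z^++z^-$ according to the signs of the $h_i$, and take $|z|=1$. At an exceptional point there is a real $t$ with
\[
(1-t)z^+=-\delta\,\mathbf e_1,\qquad (1+t)z^-=-\delta\,\mathbf e_2 .
\]
If $\delta>0$, then $z^+\in\R\mathbf e_1$ and $z^-\in\R\mathbf e_2$, and one of them has norm at most $\delta$. So $x$ makes an angle $O(\delta)$ with one of the two axes. When $d=2$, this also holds for $\delta=0$.

\paragraph{The map.}
Let $\chi$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Let $f$ be the time-one map of the field
\[
F(x)=\chi(x)\,b(x)-\exp(-1/|x|^2)\,\nabla V(x).
\]
It is a diffeomorphism of class $C^s$ for each $1\le s<k$, in the H\"older sense if $s$ is not an integer, and $f(x)=x+O(|x|^k)$. If $k=3$ and $\delta=0$, then $b$ is polynomial and $f$ is $C^\infty$. Since $F\cdot\nabla V=-\exp(-1/|x|^2)|\nabla V|^2$, the fixed points of $f$ are the critical points of $V$, and (H-Sad) and (H-Des) hold. Finally $F(x)\cdot x\le-c|x|^2+C$, so that
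\begin{equation}\label{eq:diss}
|f(x)|\le e^{-c}|x|+C .
\end{equation}

\subsection{Trapping at the saddle}

\begin{proposition}\label{prop:trap}
Let $k>1$ and $q<2+2\Theta/(k+1)$. Take $\delta>0$ small enough, or $\delta=0$ if $d=2$. For every small $g_0>0$, the set $\mathcal D=\{g<g_0\}$ contains a closed ball $B_0$ with the following property. Suppose that in $\mathcal D$ the noise, whose law may depend on $\gamma$, is centered, is bounded by $\Lambda=\log(1/\gamma)$, and has covariance $I+o(1)$. Then
\[
\sup_{x\in B_0}\PP_x(\tau_{\mathcal D}\le\gamma^{-q})\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Choose $0<\theta_\pm<T/\lambda_\pm$ and $0<\beta<2/(k+1)$ with $q<2+\beta(\theta_++\theta_-)$. Put $r=\gamma^\beta$ and $R=1/\Lambda$. Since $1+1/k\ge4/(k+1)>2\beta$, we have
\begin{equation}\label{eq:scales}
\gamma\Lambda^2=o(r),\qquad \gamma^2\Lambda^2=o(r^{k+1}),\qquad (\gamma\Lambda)^{1+1/k}=o(r^2).
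\end{equation}

\textsc{Step 1. Geometry.}
For a small $\eta>0$, let $U=v-\eta g$. Let $\mathcal C_+$ and $\mathcal C_-$ be the open double cones of half-angle $\eta$ around the first and second axes. On $\mathcal C_\pm$,
\begin{equation}\label{eq:cones}
\pm U\ge c|x|^2,\qquad |\nabla U|^2=(2\lambda_\pm+O(\eta))\,|U| .
\end{equation}
For any point $y$ and any noise $\xi$ as in the statement, for small $\gamma$,
\begin{equation}\label{eq:meanU}
\E U(y+\gamma\xi)-U(y)=\tfrac12\gamma^2(T+O(\eta)).
\end{equation}
Take $\delta$ so small that $b\cdot\nabla g\le-c|x|^{k+1}$ outside the two cones of half-angle $\eta/2$.

Over one unit of time, the flow moves a point $x$ near $0$ by $O(|x|^k)$. This is less than $\eta|x|/10$ on $\overline{\mathcal D}$ if $g_0$ is small. Near $0$ we also have
\[
F\cdot\nabla U=-\eta\,b\cdot\nabla g+O\bigl(\exp(-1/|x|^2)\bigr).
\]
Thus, for $g_0$ small, $x\in\mathcal D$, any fixed $C$ and small $\gamma$,
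\begin{equation}\label{eq:det}
U(f(x))-U(x)\ge
\begin{cases}
c|x|^{k+1}&\text{if }x\notin\mathcal C_+\cup\mathcal C_-,\\
-\gamma^3&\text{if }|x|\le CR .
\end{cases}
\end{equation}

On $\mathcal C_+$ we have $\nabla v\cdot\nabla g=2\lambda_+g+O(\eta|x|^2)>0$. It follows that $F\cdot\nabla g<0$ at all small nonzero points outside the cone of half-angle $\eta/2$ around the second axis. So $f$ maps the compact set $\overline{\mathcal D}\setminus\mathcal C_-$ into $\mathcal D$. Points of $\mathcal C_-$ with $U>-R^2$ satisfy $|x|\le CR$. For small $\gamma$, the chain therefore remains in $\mathcal D$ up to the time
\[
\sigma=\inf\{t:U(X_t)\le-R^2\}.
\]
Let $B_0$ be any closed ball in $\mathcal D\cap\{U>0\}$.

\medskip
\textsc{Step 2. The test function.}
Define
\[
\kappa(u)=\frac{\theta_+}{2u}\one_{\{u\ge r^2\}}+\frac{\theta_-}{2|u|}\one_{\{u\le-r^2\}},\qquad
w_0(u)=\exp\Bigl(-\int_{-R^2}^u\kappa\Bigr),
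\]
\[
\omega=w_0(R^2)=(r/R)^{\theta_++\theta_-},\qquad w=\max(w_0-\omega,0),\qquad \varphi(u)=\int_u^\infty w .
\]
The function $\varphi$ is nonincreasing and vanishes on $[R^2,\infty)$, and $\varphi(-R^2)\ge cR^2$. Its derivative $-w$ is locally Lipschitz, with $0\le\varphi''\le\kappa w_0$ almost everywhere. We claim that, for $x\in\mathcal D$ with $u=U(x)>-R^2$,
\begin{equation}\label{eq:super}
\E_x\varphi(U(X_1))-\varphi(u)\le C\gamma^2\omega .
\end{equation}
Write $y=f(x)$ and $X_1=y+\gamma\xi$, and let $c_0$ be a small constant. There are four cases.

\smallskip
\emph{Case 1: $|x|\le c_0r$.} Both $u$ and $U(X_1)$ lie in $[-r^2,r^2]$, where $\varphi$ is affine. By \eqref{eq:meanU} and \eqref{eq:det}, $\E_xU(X_1)\ge u$. The left side of \eqref{eq:super} is nonpositive.

\smallskip
\emph{Case 2: $x\in\mathcal C_+$ and $u\ge2R^2$.} We have $|U(y)-u|\le C|x|^{k+1}\le u/4$ if $g_0$ is small. So $U(X_1)\ge R^2$, and both terms in \eqref{eq:super} vanish.

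\smallskip
\emph{Case 3: $x\in\mathcal C_\pm$, $|x|>c_0r$ and $u<2R^2$.} Here $|x|\le CR$. By \eqref{eq:det}, $U(X_1)\ge u+D$, where $D=U(y+\gamma\xi)-U(y)-\gamma^3$. From \eqref{eq:scales}--\eqref{eq:meanU} and $|y-x|=o(|x|)$, we get
\[
|D|=o(|u|),\qquad \E D=\tfrac12\gamma^2(T+O(\eta)),\qquad \E D^2=\gamma^2(2\lambda_\pm+O(\eta))|u| .
\]
Between $u$ and $u+D$ we have $\varphi''\le(1+o(1))\,\theta_\pm w_0(u)/(2|u|)$. The left side of \eqref{eq:super} is thus at most
\[
\tfrac12\gamma^2\Bigl[\bigl(\theta_\pm\lambda_\pm+O(\eta)\bigr)w_0(u)-\bigl(T-O(\eta)\bigr)w(u)\Bigr].
\]
Since $\theta_\pm\lambda_\pm<T$ and $w_0\le w+\omega$, this is at most $C\gamma^2\omega$ for $\eta$ small.

\smallskip
\emph{Case 4: $x\notin\mathcal C_+\cup\mathcal C_-$ and $|x|>c_0r$.} Put $D=U(X_1)-u$. The noise contributes at most $C\gamma\Lambda|x|$ to $D$. If $|x|^k\ge C_1\gamma\Lambda$ with $C_1$ large, then $D\ge0$ by \eqref{eq:det}, and \eqref{eq:super} holds.

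Otherwise $|D|\le C\gamma\Lambda|x|=o(r^2)$ by \eqref{eq:scales}, and $\E D\ge c|x|^{k+1}$. Also $|u|=o(R^2)$, so that $w_0(u)\le2w(u)$. Between $u$ and $u+D$ we then have $\varphi''\le Cw(u)/r^2$. The left side of \eqref{eq:super} is at most
\[
w(u)\,|x|^2\bigl(-c|x|^{k-1}+C\gamma^2\Lambda^2r^{-2}\bigr),
\]
which is nonpositive by \eqref{eq:scales}.

\medskip
\textsc{Step 3. Conclusion.}
For small $\gamma$ we have $\varphi\circ U=0$ on $B_0$. By \eqref{eq:super} and optional stopping, for $x\in B_0$,
\[
cR^2\,\PP_x(\sigma\le\gamma^{-q})\le C\gamma^{2-q}(r/R)^{\theta_++\theta_-}.
\]
Since $1/R=\log(1/\gamma)$ and $q<2+\beta(\theta_++\theta_-)$, this probability tends to $0$.
\end{proof}

\subsection{Invariant measures that charge the saddle}

\begin{theorem}[Failure below the critical exponent]\label{thm:sharp}
Let $H$ be symmetric, invertible and indefinite, and let $\Sigma\succ0$ satisfy $\tr(H\Sigma)>0$. Let $s\in[1,2]$ and $2<p<p_s$. There are a smooth Morse function $V$, with Hessian $H$ at a critical point $x^*$, and a $C^s$ diffeomorphism $f$ of $\R^d$, satisfying \textup{(H-Sad)} and \textup{(H-Des)}, for which the following hold.
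\begin{itemize}
\item[(i)] For some bounded additive noise, every neighborhood $B$ of $x^*$ satisfies $\sup_x\E_x\tau_B\ge\gamma^{-p}$ for small $\gamma$.
\item[(ii)] For some noise depending smoothly on the state, with $\sup_x\E|\xi_x|^p<\infty$, every family of invariant measures converges weakly to $\delta_{x^*}$ as $\gamma\to0$.
\item[(iii)] For some additive noise with $\E|\xi|^p<\infty$, every family of invariant measures has a weak limit point $\nu^0$ with $\nu^0(\{x^*\})>0$.
\end{itemize}
In each case the noise is symmetric, with covariance $\Sigma$ at every point, and \textup{(H-Cov)}, \textup{(R$_1$)} and \textup{(R$_s$)} hold. Invariant measures exist and are tight for $\gamma\le1$. If $d=2$ and $p<2+\Theta/2$, the map $f$ can be taken $C^\infty$.
\end{theorem}

\begin{proof}
Choose $k>s$ and numbers $p<\alpha<q<2+2\Theta/(k+1)$. For the last assertion, take $k=3$ and $\delta=0$. Let $V$, $f$, $\mathcal D$ and $B_0$ be as in Proposition~\ref{prop:trap}, with $\overline{\mathcal D}$ inside the unit ball.

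Each kernel below is Feller, with uniformly bounded first noise moments. By \eqref{eq:diss}, invariant measures exist and satisfy $\int|x|\,d\nu^\gamma\le C$ for $\gamma\le1$. By Lemma~\ref{lem:flux}, their limit points are carried by $\Fix(f)$.

\medskip
(i) Let $\varepsilon'$ be uniform on $B(0,\sqrt{d+2})$, so that its covariance is $I$. Apply Proposition~\ref{prop:trap} to this noise, with $\mathcal D\subset B$.

\medskip
(ii) Let $\varepsilon''$ be an independent Student vector with $\alpha$ degrees of freedom and covariance $I$. Its density is comparable to $(1+|z|)^{-d-\alpha}$. Put
\[
\xi_x=\cos\vartheta(x)\,\varepsilon'+\sin\vartheta(x)\,\varepsilon'',
\]
where $\vartheta$ is smooth, vanishes on the unit ball, and equals $\pi/2$ for $|x|\ge\frac32$.

Let $\mathcal N\subset\{|x|>\frac32\}$ be a bounded open neighborhood of the nonzero fixed points. From $\mathcal N$, the chain jumps into $B_0$ with probability at least $c\gamma^\alpha$. By Proposition~\ref{prop:trap}, it then avoids $\mathcal N$ for $N=\lfloor\gamma^{-q}\rfloor$ steps with probability at least $\frac12$. The events
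\[
\{X_t\in\mathcal N,\ X_{t+1},\dots,X_{t+N}\notin\mathcal N\},\qquad0\le t<N,
\]
are disjoint. For the stationary chain this gives $\nu^\gamma(\mathcal N)\le C\gamma^{q-\alpha}\to0$. Hence $\delta_0$ is the only limit point.

\medskip
(iii) Let $t_1$ be large, and put $t_{n+1}=\exp(t_n^2)$ and $\pi_n=t_n^{-\alpha}$. Let $S$ be independent of $\varepsilon'$. It takes the value $t_n$ with probability $\pi_n$ for $n\ge1$, and otherwise a value $t_0\in(0,2)$ chosen so that $\E S^2=1$. The noise $\xi=S\varepsilon'$ has covariance $I$ and a finite moment of order $p$.

Fix a ball $B_1$ with $\nu^\gamma(B_1)\ge\frac12$ for all $\gamma\le1$. Choose $L$ such that $B_0\subset B(f(x),L)$ for all $x\in B_1$, and put $\gamma_n=L/t_n$. At $\gamma=\gamma_n$, call a step \emph{large} if $S\ge t_n$. A step is large with probability at most $2\pi_n$. From $B_1$, a step is large and lands in $B_0$ with probability at least $c\pi_n$. Conditionally on not being large, the noise is centered, bounded by $\log(1/\gamma_n)$, and of covariance $I+o(1)$. So Proposition~\ref{prop:trap} applies to it.

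Consider the stationary chain and an integer $0\le j\le1/\pi_n$. For large $n$ we have $j\le\gamma_n^{-q}$. Let $E_j$ be the event that the last large step up to time $0$ ends at time $-j$, that it goes from $B_1$ to $B_0$, and that $X_0\in\mathcal D$. These events are disjoint, and $\PP(E_j)\ge c\pi_n(1-2\pi_n)^j$. Summing over $j$ gives $\nu^{\gamma_n}(\mathcal D)\ge c$. Since $0$ is the only fixed point in $\overline{\mathcal D}$, every limit point of $(\nu^{\gamma_n})$ charges it.
\end{proof}

\begin{remark}
For $s=2$, the systems in (ii) and (iii) satisfy the descent, regularity, finiteness and localization hypotheses of \cite[Theorem 6.2]{attali}. The noise excites every direction. The second-order expansion assumed there follows from invariance and Taylor's formula, because $p>2$ and the measures are tight. Only \eqref{eq:gap} fails: here $Df(x^*)=I$, so its left side is zero.
\end{remark}

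\subsection{Illustrative examples}

\subsubsection{A planar saddle}

Take $\Sigma=I$ and $H=\mathrm{diag}(a,-1)$ with $a>1$. Then $\Theta=a-1/a$. For $k=3$ and $\delta=0$, the tangent field is
\[
b(x_1,x_2)=-4a\,(x_1x_2^2,\ a\,x_1^2x_2).
\]
For every $2<p<2+\frac12(a-1/a)$, the resulting $C^\infty$ diffeomorphism puts all the limiting mass on the saddle under a suitable noise with bounded moments of order $p$. Letting $a$ grow shows that no fixed moment can replace \eqref{eq:gap}, even for smooth maps of the plane.

\subsubsection{One unstable direction in dimension $d$}

Take $\Sigma=I$ and $H=\mathrm{diag}(1,\dots,1,-1)$ with $d\ge3$. Then $\Theta=2(d-2)$. The critical moment is $2d-2$ for Borel or $C^1$ maps under (R$_1$), and $(4d-2)/3$ for $C^2$ maps. It grows linearly with the dimension although $H$ is perfectly conditioned.

\subsubsection{The density condition for Borel maps}

The lower bound in (R$_1$) cannot be omitted when $T>0$. Let $\xi$ have independent symmetric coordinates of variance one, with densities supported close to $\pm1$. Then $v(\xi)\ge c|\xi|^2$ almost surely. Redefine the map constructed above to be $0$ on $\{|x|\le1,\ v(x)\ge c|x|^2\}$. Assumptions (H-Sad), (H-Cov) and (H-Des) still hold, and the noise is bounded. Yet for small $\gamma$ the law of $\gamma\xi$ is invariant, and it converges to $\delta_0$.

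\section{Conclusion}

At a nondegenerate saddle with $\tr(H\Sigma)>0$, and under the assumptions above, the number $p_s=2+2\Theta/(s+1)$ is both the worst-case escape exponent and the critical moment for exclusion, for $1\le s\le2$. The hyperbolicity condition \eqref{eq:gap} can therefore be removed, as can all regularity of $f$ at the saddle, but only by asking for more than two moments.

These are worst-case statements over descent maps, and a given algorithm may escape much faster. We have not decided the endpoint $p=p_s$ or treated singular covariances. For $C^\infty$ maps of the plane, our results place the critical moment between $2+\frac12\Theta$ and $2+\frac23\Theta$, and we do not know its value.

\begin{thebibliography}{99}

\bibitem{attali} J.-G. Attali, Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal moment conditions, arXiv:2601.09880 (2026).

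\bibitem{bd} O. Brandi\`ere and M. Duflo, Les algorithmes stochastiques contournent-ils les pi\`eges?, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996), 395--427.

\bibitem{fp} J.-C. Fort and G. Pag\`es, Asymptotic behavior of a Markovian stochastic algorithm with constant step, \emph{SIAM J. Control Optim.} 37 (1999), 1456--1482.

\bibitem{gm} G. Giacomin and M. Merle, Weak noise and non-hyperbolic unstable fixed points: sharp estimates on transit and exit times, arXiv:1307.4255 (2013).

\bibitem{gpz} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, \emph{Electron. Commun. Probab.} 19 (2014).

\bibitem{hjly} W. Huang, M. Ji, Z. Liu and Y. Yi, Concentration and limit behaviors of stationary measures, \emph{Physica D} 369 (2018), 1--17.

\bibitem{ip} P. Imkeller and I. Pavlyukevich, Metastable behaviour of small noise L\'evy-driven diffusions, \emph{ESAIM Probab. Stat.} 12 (2008), 412--437.

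\bibitem{katz} G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, \emph{Ann. Probab.} 19 (1991), 1587--1628.

\bibitem{kifer} Y. Kifer, \emph{Random Perturbations of Dynamical Systems}, Birkh\"auser, 1988.

\bibitem{lamperti} J. Lamperti, Criteria for the recurrence or transience of stochastic process I, \emph{J. Math. Anal. Appl.} 1 (1960), 314--330.

\bibitem{lihu} S. Li and J. Hu, Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777 (2026).

\bibitem{liwu} X. Li and W. B. Wu, Moment-accurate Gaussian mixtures for constant-step stochastic approximation, arXiv:2610.05595 (2026).

\bibitem{mpw} M. Menshikov, S. Popov and A. Wade, \emph{Non-homogeneous Random Walks}, Cambridge University Press, 2016.

\bibitem{pemantle} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990), 698--712.

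\bibitem{pps} Y. Peres, S. Popov and P. Sousi, On recurrence and transience of self-interacting random walks, \emph{Bull. Braz. Math. Soc.} 44 (2013), 841--867.

\bibitem{qmmz} J. Qiu, B. Ma, A. Milzarek and J. Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework, arXiv:2608.03001 (2026).

\end{thebibliography}

\end{document}
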